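# Decentralised Frequency-Domain Conditions for Size-Independent Nonlinear Stability of Islanded AC Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralised criteria of Hallinan and Lestas certify small-signal stability of AC grids. They assume at most one closed-loop pole at the origin and, in the islanded case study, need a centralised check at low frequencies. We replace both by a local positivity and damping condition, and strengthen the conclusion to nonlinear stability with constants independent of the number of buses. The result covers smooth full-order models with uniformly bounded local data, in which the bus voltages are states and each bus is stable when its neighbours are held fixed. At higher frequencies one may use a row-sum test on any graph, or the multiplier conditions of Hallinan and Lestas, with a margin and a sign restriction, on graphs of polynomial growth. Every bus may then be perturbed at once by up to a fixed amount. The worst-bus deviation is amplified by at most a fixed factor, and all frequency deviations are $O(t^{-1/2})$. This rate is optimal. The conditions are verified for loaded networks of droop inverters with dynamic lines and unequal $R/X$ ratios, under explicit local bounds on gains, filters and operating points.

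## I. Introduction

Grids with a large share of inverter-based generation contain too many devices, and change too often, for each connection request to be settled by a system-wide study. A grid code offers an alternative: each device passes a local test, and together the tests guarantee stability. To be useful on a large network, this guarantee should not weaken as the network grows.

Hallinan and Lestas [1] gave a general framework of this kind, in which quadratic constraints on buses or extended subsystems are mixed across frequencies. Their combined criteria assume a stable open loop and at most one closed-loop pole at the origin. The sequel [2] treats unstable subsystems by a loop transformation. Related work develops multipliers for unequal $R/X$ ratios [3], searches over full multipliers [4], [5], and block diagonal dominance [6]. Local conditions for lossless grids and grids with a common $R/X$ ratio are given in [7].

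Two difficulties remain. First, rotating all voltages of an islanded grid produces another equilibrium, so strict separation conditions degenerate at zero frequency. The islanded case study in [1] needs a centralised check in this range, and [2] reports that no decentralised result covers it. Second, the above results concern the linearisation. The slowest modes of a large islanded grid can lie arbitrarily close to the origin, so the usual linearisation argument gives no uniform region of attraction and no uniform transient bound.

This paper addresses both difficulties. Its contributions are the following.

- Under the conditions summarised in the abstract, we obtain a region of attraction and a worst-bus transient bound for the nonlinear grid that do not depend on its size (Theorem 5).
- All bus frequencies settle at the uniform rate $t^{-1/2}$, which cannot be improved (Corollary 8).
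- Simplicity of the pole at the origin becomes a conclusion. The bus impedances may be unstable, and no loop transformation is needed.
- The hypotheses hold for an explicit class of lossy, loaded inverter networks on arbitrary connected graphs of bounded degree (Proposition 7).

Several ingredients are borrowed. Unit gain at zero frequency and smaller gain elsewhere is a known test for scalar consensus [8]. Our row-sum test is that of [6], applied to a different matrix and in coordinates adapted to an invariant cone. Standard worst-node estimates for nonlinear networks use a time-domain contraction [9], which we do not assume. The closest precedent we know for a maximum-norm bound from a frequency condition is Thomée's theorem on linear, constant-coefficient difference schemes [10]. Our proof combines vector Lyapunov functions [11] with Bernstein's technique for derivative estimates. The use of parabolically scaled windows was suggested by [12].

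Section II fixes notation and Section III describes the model. Section IV presents the conditions and the main theorem. Section V treats droop inverters, and Section VI concludes. The longer proofs are in the Appendix.

## II. Mathematical Background

### A. Notation and Definitions

We write $|\cdot|$ for the Euclidean and spectral norms. For a vector with one block per bus, $\|z\|_\infty=\max_i|z_i|$ and $\|z\|_2^2=\sum_i|z_i|^2$. The same symbols denote the induced norms. Let $e=(1,0,\dots,0)^T$ in any dimension, let $\mathbf e$ stack one copy of $e$ per bus, and let $\mathbf 1$ be the vector of ones. Put $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $\langle t\rangle=1+|t|$. The stable proper real-rational matrices form $\mathbf{RH}_\infty$.

For a signal $y$ on $\mathbb R$, $\chi[y]$ is the signal with Fourier transform $\chi(\omega)\hat y(\omega)$. Given a width $W\ge1$ and a centre $\tau$, define

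$$
w(t)=W^{-1/2}\Big(1+\frac{(t-\tau)^2}{W^2}\Big)^{-2},\qquad \|y\|_\tau=\|wy\|_{L^2(\mathbb R)}. \tag{1}
$$

Note that $|\dot w|\le 2w/W$, and that $\int w^2dt=\int w^2d\tau$ is an absolute constant.

### B. Nyquist Theory

**Lemma 1.** Let $M\in\mathbf{RH}_\infty$ be strictly proper, with $M(0)$ irreducible and row-stochastic, and $M'(0)\mathbf 1<0$ entrywise. Suppose $I-\lambda M(j\omega)$ is invertible for all $\omega\ne0$ and $\lambda\in[0,1]$. Then the only zero of $\det(I-M(s))$ in the closed right half-plane is a simple zero at the origin.

*Proof.* For $\lambda<1$, the function $\det(I-\lambda M(s))$ has no imaginary zero and tends to one at infinity. By the argument principle, its number of right half-plane zeros is the same as for $\lambda=0$, namely none. Hurwitz's theorem excludes zeros in the open right half-plane for $\lambda=1$.

By the Perron–Frobenius theorem, $1$ is an algebraically simple eigenvalue of $M(0)$, with a positive left eigenvector $\varpi$ satisfying $\varpi^T\mathbf 1=1$. This eigenvalue continues as $1+s\,\varpi^TM'(0)\mathbf 1+O(s^2)$, so the zero is simple. ∎

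## III. Grid Model

### A. Topology and Reference Frames

Consider a balanced grid with $N_B\ge2$ buses on a connected graph, and let $\mathcal N_i$ be the set of neighbours of bus $i$. A branch is a line, a load or a shunt. Except in Proposition 6, there is no infinite bus.

Fix a synchronous operating point of frequency $\omega_0$, with voltages $v_i^\star\in\mathbb R^2$ of magnitude $V_i$ in the common rotating frame. Let $x_i=(\theta_i,u_i)^T$ contain the deviation of the voltage angle and the relative deviation of its magnitude. Thus $\dot\theta_i$ is the frequency deviation.

### B. Buses

We assume that each bus voltage is a state, as for a filter capacitor or a controlled voltage source. The vector $z_i$ begins with $x_i$. Its remaining entries are the deviations of the other states of the device and of all incident branches, expressed in the frame aligned with the voltage at bus $i$.

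Each line is therefore stored at both of its ends. The two copies obey the same equation in the common frame, so they remain consistent if they start so. Every physical trajectory is thus a solution of

$$
\dot z_i=f_i\big(z_i,(x_k)_{k\in\mathcal N_i}\big),\qquad f_i(0)=0. \tag{2}
$$

The devices have no absolute angle reference. Hence $f_i$ is unchanged when its argument is replaced by

$$
g_i=\big(z_i-\theta_ie,\ (x_k-\theta_ie)_{k\in\mathcal N_i}\big).
$$

Write the linearisation as $\dot z_i=A_iz_i+\sum_kB_{ik}x_k$, and put $\mathcal R_i(s)=(sI-A_i)^{-1}$. Rotational invariance gives

$$
A_ie+\sum_kB_{ik}e=0,\qquad \mathcal R_i(s)\sum_kB_{ik}e=e-s\mathcal R_i(s)e. \tag{3}
$$

A grid code fixes two numbers, $K\ge2$ and $\omega_1\in(0,1]$. **The symbols $C$ and $c$ denote positive constants that depend only on $K$ and $\omega_1$.** Their values may change from line to line.

**Assumption 1.** At every bus:

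1. The number of incident branches, $\dim z_i$, $V_i$ and $1/V_i$ are at most $K$.
2. On the ball of radius $1/K$, $f_i$ is $C^3$, with derivatives of orders one to three bounded by $K$.
3. $A_i$ is Hurwitz and $\sup_\omega|\mathcal R_i(j\omega)|\le K$.

The last item asks that the device be stable when connected, through its own lines, to stiff sources.

### C. Closed-Loop Grid

Stack (2) as $\dot z=F(z)$ and let $A=DF(0)$. Let $T_{ik}(s)$ be the first two rows of $\mathcal R_i(s)B_{ik}$. The matrix $T$ has these blocks for $k\in\mathcal N_i$ and zero blocks elsewhere. Then

$$
\det(sI-A)=\det(I-T(s))\prod_i\det(sI-A_i). \tag{4}
$$

As in [1], let $Z_B=\oplus_iZ_i$ contain the bus impedances. Let $Y_N$ be the nodal admittance matrix formed from the branch admittances $Y_\ell$. Shunt capacitors are counted as part of the bus, so that $Z_i$ is strictly proper and $Y_\ell$ is proper.

Let $Y_D$ be the block diagonal of $Y_N$, and put $Y^\lambda=Y_D+\lambda(Y_N-Y_D)$. With $U=\oplus_i[Jv_i^\star,\ v_i^\star]$, solving each bus equation for its own voltage gives

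$$
I+Z_BY^\lambda=(I+Z_BY_D)\,U(I-\lambda T)U^{-1}. \tag{5}
$$

Our estimates will keep every $g_i$ small. We may therefore multiply $f_i$ by a cut-off function of $g_i$, and assume that the first three derivatives of $F$ are globally bounded by $C$ in $\|\cdot\|_\infty$.

## IV. Stability Framework

Each bus announces to its neighbours a real matrix

$$
S_i=\begin{bmatrix}1&\kappa_i^+\\1&\kappa_i^-\end{bmatrix},\qquad |S_i|,\ |S_i^{-1}|\le K.
$$

This defines two coordinates $y_\alpha=\theta_i+\kappa_i^\pm u_i$, indexed by $\alpha=(i,\pm)$. Let $M$ be the matrix with blocks $S_iT_{ik}S_k^{-1}$ and scalar entries $M_{\alpha\beta}$. For given $\alpha=(i,\pm)$, the index $\beta$ ranges over $(k,\pm)$ with $k\in\mathcal N_i$.

### A. Conditions Away from the Origin

The following conditions refer to a single frequency, with all transfer matrices evaluated at $j\omega$. In A and B we also require $|Z_i|,|Y_\ell|\le K$.

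**Condition A (bus multipliers).** There are Hermitian $4\times4$ matrices $\Pi^i$ with $|\Pi^i|\le K$ and lower-right block $\Pi^i_{22}\ge0$ such that, for every $i$ and every $v$,

$$
\begin{bmatrix}Z_i\\I\end{bmatrix}^*\Pi^i\begin{bmatrix}Z_i\\I\end{bmatrix}\ge\frac IK,\qquad
\sum_k\begin{bmatrix}v_k\\-(Y_Nv)_k\end{bmatrix}^*\Pi^k\begin{bmatrix}v_k\\-(Y_Nv)_k\end{bmatrix}\le0. \tag{6}
$$

**Condition B (extended subsystems).** Each branch has $2\times2$ matrices $\pi_{12}^\ell$ and $\pi_{22}^\ell\ge0$, of norm at most $K$, with $\pi_{12}^\ell+\pi_{12}^{\ell*}\ge n_\ell\pi_{22}^\ell$. Here $n_\ell=2$ for a line and $n_\ell=1$ otherwise. At every bus, for all $\xi_\ell\in\mathbb C^2$ and with $v=-Z_i\sum_{\ell\ni i}Y_\ell\xi_\ell$,

$$
\sum_{\ell\ni i}\big(\xi_\ell^*\pi_{22}^\ell\xi_\ell-2\operatorname{Re}\xi_\ell^*\pi_{12}^\ell v\big)\ge\frac1K\sum_{\ell\ni i}|\xi_\ell|^2. \tag{7}
$$

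**Condition C (row sums).** For every $\alpha$, $\sum_\beta|M_{\alpha\beta}|\le1-1/K$.

Conditions A and B are the impedance conditions of [1] with a margin. All the explicit multipliers given there have $\Pi_{22}^i\ge0$. The network inequality in (6) holds on every passive network for the positive-real multiplier. For other multipliers it may need network information, as in [1].

Whenever A or B is used, we also assume the following.

**Assumption 2.** Every ball of radius $r$ in the graph contains at most $K(1+r)^K$ buses.

**Lemma 2.** Let Assumption 1 hold. Suppose that at $\omega$ either C holds, or A or B holds together with Assumption 2. Then $I-\lambda T(j\omega)$ is invertible for $\lambda\in[0,1]$, and $\|(I-T(j\omega))^{-1}\|_\infty\le C$.

*Proof.* See Appendix A. ∎

### B. Decentralised Low-Frequency Condition

**Condition L.** For every $\alpha$ and $\beta$,

$$
p_{\alpha\beta}:=M_{\alpha\beta}(0)\ge\frac1K,\qquad \mu_\alpha:=-\sum_\beta M_{\alpha\beta}'(0)\ge\frac1K, \tag{8}
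$$

$$
\sum_\beta\frac{|M_{\alpha\beta}(j\omega)|^2}{p_{\alpha\beta}}\le1-\frac{\omega^2}{K}\qquad\text{for }|\omega|\le\omega_1. \tag{9}
$$

By (3), $\sum_\beta p_{\alpha\beta}=1$. Thus (9) is automatically an equality at $\omega=0$, whatever the losses and power flows. The first inequality in (8) says that $T_{ik}(0)$ maps the cone $S_kx\ge0$ strictly into the cone $S_ix\ge0$. The left side of (9) equals

$$
1-\omega^2\sum_\beta\big(M''_{\alpha\beta}(0)-M'_{\alpha\beta}(0)^2/p_{\alpha\beta}\big)+O(\omega^4),
$$

so feasibility near the origin is decided by three local Taylor coefficients.

By the Cauchy–Schwarz inequality, (9) gives

$$
\sum_\beta|M_{\alpha\beta}(j\omega)|\le1-\frac{\omega^2}{2K}\qquad\text{for }|\omega|\le\omega_1. \tag{10}
$$

### C. Transient Estimates

The impulse responses of $M_{\alpha\beta}$ may change sign, so the trajectories need not obey a maximum principle. We show that their windowed energies do, up to controlled errors.

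Under Assumption 1 and (8), there is $\omega_2\ge1$, depending only on $K$, such that the left side of (9) is at most $1/2$ for $|\omega|\ge\omega_2$. Fix a real, even, smooth and compactly supported function $\chi$ that equals one for $\omega_1\le|\omega|\le\omega_2$ and vanishes for $|\omega|\le\omega_1/2$.

**Lemma 3.** Let Assumption 1 and Condition L hold. Suppose bounded continuous real signals on $\mathbb R$ satisfy $\dot z_i=A_iz_i+\sum_kB_{ik}x_k+f$. Put

$$
E_\alpha(\tau)=\|y_\alpha\|_\tau^2,\qquad \Sigma=\int w^2\big(|z_i||f|+|f|^2\big)\,dt.
$$

Then, for $W\ge C$ and $\alpha=(i,\pm)$,

$$
\begin{aligned}
\mu_\alpha\partial_\tau E_\alpha+c\|g_i\|_\tau^2\le{}&\sum_\beta p_{\alpha\beta}E_\beta-E_\alpha+\frac C{W^2}\Big(E_\alpha+\sum_\beta E_\beta\Big)\\
&+C\Sigma+C\sum_\beta\|\chi[y_\beta]\|_\tau^2,
\end{aligned} \tag{11}
$$

$$
\|z_i\|_\tau^2\le C\Big(\sum_\beta E_\beta+\|f\|_\tau^2\Big). \tag{12}
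$$

*Proof.* See Appendix B. ∎

The last term in (11) comes from frequencies about which Condition L says nothing. The next lemma bounds it along slowly varying nonlinear trajectories.

**Lemma 4.** Let Assumption 1 hold, and suppose

$$
\|(j\omega I-A)^{-1}\|_\infty\le C/\langle\omega\rangle\qquad\text{for }|\omega|\ge\omega_1/16. \tag{13}
$$

Let $\dot z=F(z)+d$ on $\mathbb R$, where $d$ is continuous, supported in $[0,1]$, and $\|d(t)\|_\infty\le\varepsilon$. Suppose $\|z(t)\|_\infty\le\eta$ and $\|\dot z(t)\|_\infty\le\eta\langle t\rangle^{-1/2}$ for all $t$, with $\eta\le c$. Then

$$
\|\chi[\partial_t^lz](t)\|_\infty\le C(\varepsilon+\eta^2)\langle t\rangle^{-3/2},\qquad l=0,1,2.
$$

*Proof.* See Appendix C. ∎

### D. Combined Stability Criteria

**Theorem 5.** For every $K$ and $\omega_1$ there are $\varepsilon_0,C>0$ with the following property. Consider an islanded grid (2) that satisfies Assumption 1 and Condition L. Suppose that at each $\omega\ge\omega_1$ at least one of Conditions A, B and C holds, and that Assumption 2 holds if A or B is used. Then:

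1. $A$ has a simple eigenvalue at zero, and all its other eigenvalues have negative real part.
2. Every solution of the nonlinear system with $\|z(0)\|_\infty\le\varepsilon_0$ satisfies, for all $t\ge0$,

$$
\|z(t)\|_\infty\le C\|z(0)\|_\infty,\qquad \|\dot z(t)\|_\infty\le\frac{C\|z(0)\|_\infty}{\sqrt{1+t}}. \tag{14}
$$

Each such solution converges to $\theta_\infty\mathbf e$ for some $\theta_\infty\in\mathbb R$, that is, to a rotation of the operating point.

*Proof.* By (10), Lemma 2 and conjugate symmetry, $I-\lambda M(j\omega)$ is invertible for $\omega\ne0$ and $\lambda\in[0,1]$. The stochastic matrix $M(0)$ is irreducible by (8) and connectivity. Lemma 1 and (4) prove the first statement.

The same two results bound $\|(I-T(j\omega))^{-1}\|_\infty$ by $C$ for $|\omega|\ge\omega_1/16$. To solve $(j\omega I-A)z=f$, solve first for $x$ with this inverse, and then set $z_i=\mathcal R_i(\sum_kB_{ik}x_k+f_i)$. This bounds the resolvent by $C$. A Neumann series for $|\omega|\ge2\|A\|_\infty$ completes the proof of (13). The second statement is derived from Lemmas 3 and 4 in Appendix D. ∎

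If stiff sources allow the conditions to hold at zero frequency as well, Condition L is unnecessary.

**Proposition 6.** Let some neighbours be infinite buses, with $x_k=0$, and count the lines to them as shunts. Let Assumption 1 hold, and let one of A, B and C hold at every $\omega\ge0$, with Assumption 2 if A or B is used. Then $\|z(t)\|_\infty\le C\exp(-ct)\|z(0)\|_\infty$ whenever $\|z(0)\|_\infty\le c$.

*Proof.* Lemma 2 applies unchanged. The argument principle and (4) show that $A$ is Hurwitz. Its resolvent is bounded by $C$ on the imaginary axis, hence on the right half-plane by the maximum principle, and hence on $\operatorname{Re}s\ge-c$. Since $\|A\|_\infty\le C$, Cauchy's formula gives $\|\exp(tA)\|_\infty\le C\exp(-ct)$. Now use variation of constants and $\|F(z)-Az\|_\infty\le C\|z\|_\infty^2$. ∎

We comment on three aspects of these results.

*1) Relation to the criteria of [1].* The homotopy (5) scales only the coupling between buses, which is why $Z_i$ may be unstable. In Proposition 6, the requirement that $A_i$ be Hurwitz follows from open-loop stability when the conditions used are B, or A with upper-left blocks $\Pi^i_{11}\le0$. Indeed, Appendix A then also applies with $\lambda Y_D$ in place of $Y^\lambda$. The Nyquist criterion makes $A_i$ Hurwitz whenever the device and branch realisations are.

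*2) Plug-and-play operation.* Assumption 1 and Conditions B, C and L involve one device, its branches, their operating point and matrices shared with its neighbours. Suppose that after a connection the new grid meets the same code. Then (14) applies with the same constants if every bus starts within $\varepsilon_0$ of a common rotation of the new operating point.

*3) Scope.* The existence of the operating point is assumed, and the constants have not been optimised. Condition L is a real restriction. For a swing bus with response $b/(\mathsf Ms^2+\mathsf Ds+b)$ to its neighbours' mean angle, (9) requires $\mathsf D^2>2\mathsf Mb$, so lightly damped machines are excluded. We also do not treat the gain multipliers that [1] applies to the admittance representation.

## V. Case Study

Let each bus be a droop-controlled voltage source,

$$
\tau_f\ddot\theta_i+\dot\theta_i=-m\,\Delta P_i,\qquad \tau_f\dot u_i+u_i=-n\,\Delta Q_i.
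$$

Here $\Delta P_i,\Delta Q_i$ are the nonlinear deviations of the injected powers from their operating values $P_i,Q_i$. The parameters $m,\tau_f>0$ and $n\ge0$ may differ between buses. The lines are dynamic series $RL$ branches with $R,L>0$ and $X=\omega_0L$. Each bus may also have one series $RL$ load, of resistance $R_{i0}$.

Let $\delta_{ik}$ be the operating angle of bus $i$ minus that of bus $k$, and define

$$
\varphi_{ik}=\arctan\frac{R_{ik}}{X_{ik}},\qquad a_{ik}=\frac{V_iV_k}{(R_{ik}^2+X_{ik}^2)^{1/2}},
$$

$$
b_i=\sum_ka_{ik}\cos(\varphi_{ik}-\delta_{ik}),\qquad \hat b_i=\sum_k\frac{V_iV_k}{X_{ik}}.
$$

*1) A grid code for arbitrary topologies.*

**Proposition 7.** Suppose that at every bus, and for each of its lines,

$$
\begin{gathered}
\varphi_{ik}+|\delta_{ik}|\le\pi/4,\qquad V_i\le2V_k,\qquad \tau_f\ge L_{ik}/R_{ik},\\
|P_i|,|Q_i|\le b_i/2,\qquad V_i^2/R_{i0}\le\hat b_i,\qquad n\hat b_i\le1/30.
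\end{gathered} \tag{15}
$$

Suppose also that $m\le\bar m_i$, where $\bar m_i>0$ is computed from the data of bus $i$ and its branches by (25). Let the degrees be bounded, and let $R,L,V_i,\tau_f,m$ lie in fixed compact subsets of $(0,\infty)$. Then Theorem 5 applies, using only Conditions L and C, with the same constants for all such grids.

*Proof.* See Appendix E. ∎

To indicate the scale of the restriction on $m$, take $n=0$ and neglect the line dynamics. Identity (24) below then shows that the left side of (9) is less than one at every $\omega\ne0$ if $m<1/(2b_i\tau_f)$.

*2) Optimality of the decay rate.*

**Corollary 8.** The exponent $1/2$ in (14) cannot be increased, even for the grids of Proposition 7.

*Proof.* Take a ring of identical lines with $\varphi=\pi/10$, unit voltages, no loads and $n=0$. Let consecutive angles differ by $\delta=\pi/10$, and let $N_B$ be a multiple of $20$. Then $|P_i|,|Q_i|\le2a\delta\le a/\sqrt2\le b_i/2$, where $a=a_{ik}$. Hence (15) holds for suitable $\tau_f$, and we fix $m\le\bar m_i$.

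The second row of each $T_{ik}$ vanishes. Let $T_\pm$ be the upper-left entries for the two neighbours. Their values at zero are proportional to $\cos(\varphi\pm\delta)$ and so differ, while $(T_++T_-)'(0)=-\mu_\alpha\ne0$.

A wave of wavenumber $\vartheta=2\pi/N_B$ gives an eigenvalue $s$ of $A$ when

$$
T_+(s)\exp(j\vartheta)+T_-(s)\exp(-j\vartheta)=1.
$$

By the implicit function theorem, there is a solution $s=jv\vartheta+O(\vartheta^2)$ with real $v\ne0$. At $t=\vartheta^{-2}$,

$$
t^{1/2}\|A\exp(tA)\|_\infty\ge t^{1/2}|s|\exp(t\operatorname{Re}s),
$$

which stays bounded away from zero as $N_B\to\infty$. A faster uniform rate in (14) would pass to the linearisation as $z(0)\to0$, and contradict this. ∎

## VI. Conclusion

Under Assumption 1, the local Condition L combines with frequency-wise tests to certify an islanded grid down to zero frequency. The certificate applies to the nonlinear model. Its region of attraction, transient gain and frequency decay rate do not depend on the number of buses, and the rate is optimal. Extending such bounds to lightly damped synchronous machines, on suitable classes of graphs, is not settled here.

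## Appendix

### A. Proof of Lemma 2

Under C, sum the Neumann series of $\lambda M$. Under A or B, take any $v$ and put $r=(I+Z_BY^\lambda)v$. We first show that $\|v\|_2\le C\|r\|_2$.

*Condition A.* Let $\mathcal Y$ be the set of matrices that satisfy the network inequality in (6) in place of $Y_N$. It is convex, because $\Pi^i_{22}\ge0$. It is also invariant under $Y\mapsto\Theta Y\Theta$ for $\Theta=\oplus_i(\pm I_2)$. Averaging over the signs gives $Y_D\in\mathcal Y$, and so $Y^\lambda\in\mathcal Y$.

With $\xi=-Y^\lambda v$ we have $v=Z_B\xi+r$. Therefore

$$
0\ge K^{-1}\|\xi\|_2^2-C\|\xi\|_2\|r\|_2-C\|r\|_2^2.
$$

This bounds $\xi$, and then $v$, by $C\|r\|_2$.

*Condition B.* At bus $i$, take $\xi_{i\ell}=v_i-\lambda v_k$ for a line to $k$, and $\xi_{i\ell}=v_i$ for any other branch. Then $-Z_i\sum_\ell Y_\ell\xi_{i\ell}=v_i-r_i$. Sum (7) over the buses and set aside the terms containing $r$.

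With $v_\pm=(v_i\pm v_k)/\sqrt2$, the two ends of a line contribute

$$
\sum_\pm(1\mp\lambda)\,v_\pm^*\big((1\mp\lambda)\pi^\ell_{22}-\pi^\ell_{12}-\pi_{12}^{\ell*}\big)v_\pm\le0.
$$

Any other branch contributes $v_i^*(\pi^\ell_{22}-\pi^\ell_{12}-\pi_{12}^{\ell*})v_i\le0$. Hence $\|\xi\|_2^2\le C\|\xi\|_2\|r\|_2$, and again $\|v\|_2\le C\|r\|_2$.

By (5), $I-\lambda T$ is invertible and $\|(I-T)^{-1}\|_2\le C$. We finish with the Combes–Thomas argument [13]. Fix $k$ and conjugate $I-T$ by $\oplus_i\exp(\gamma\operatorname{dist}(i,k))I_2$. This changes it by at most $C(\exp\gamma-1)$ in $\|\cdot\|_2$. For a small constant $\gamma$, the inverse of the conjugated matrix is therefore still bounded by $C$, so

$$
|((I-T)^{-1})_{ik}|\le C\exp(-\gamma\operatorname{dist}(i,k)).
$$

Assumption 2 bounds the row sums. ∎

### B. Proof of Lemma 3

Unmarked norms and inner products are those of $L^2(\mathbb R)$. Put $\zeta_\beta=wy_\beta$ and $h=\dot wz_i+wf$. Then

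$$
\widehat{wz_i}=\mathcal R_i(j\omega)\Big(\sum_kB_{ik}\widehat{wx_k}+\hat h\Big). \tag{16}
$$

This proves (12), since the term $\dot wz_i$ can be absorbed for large $W$. Also $|z_i-y_\alpha e|\le C|g_i|$, so

$$
\|h\|\le CW^{-1}\big(E_\alpha^{1/2}+\|g_i\|_\tau\big)+\|f\|_\tau. \tag{17}
$$

*Step 1: dissipation at each frequency.* For a complex vector $\xi=(\xi_\beta)$, write $|\xi|_p^2=\sum_\beta p_{\alpha\beta}|\xi_\beta|^2$ and $\xi^{\rm av}=\sum_\beta p_{\alpha\beta}\xi_\beta$. Let $o=\sum_\beta M_{\alpha\beta}(j\omega)\xi_\beta$, and define

$$
\mathcal Q=|\xi|_p^2-|o|^2,\qquad \mathcal G=|\xi-\xi^{\rm av}\mathbf 1|_p^2+\min(\omega^2,1)|\xi|_p^2.
$$

We claim that

$$
\mathcal Q\ge c\,\mathcal G-C\chi(\omega)^2|\xi|_p^2. \tag{18}
$$

For $\omega_1\le|\omega|\le\omega_2$ this holds because $\chi=1$. For $|\omega|\ge\omega_2$ it follows from $\mathcal Q\ge|\xi|_p^2/2$.

For $|\omega|\le\omega_1$, let $a_\beta=\overline{M_{\alpha\beta}(j\omega)}/p_{\alpha\beta}$. By (9), $\mathcal Q\ge\omega^2|\xi|_p^2/K$ and

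$$
|\xi-oa|_p^2=|\xi|_p^2-(2-|a|_p^2)|o|^2\le\mathcal Q.
$$

Since $|a-\mathbf 1|_p\le C|\omega|$, we obtain $|\xi-\xi^{\rm av}\mathbf 1|_p\le|\xi-o\mathbf 1|_p\le C\mathcal Q^{1/2}$. This proves (18).

*Step 2: the dissipation controls $g_i$.* Take $\xi=\hat\zeta(\omega)$, and let $\Gamma=\frac1{2\pi}\int\mathcal G\,d\omega$ and $y^{\rm av}=\sum_\beta p_{\alpha\beta}y_\beta$. As $S_ke=\mathbf 1$, we have $\|x_k-y^{\rm av}e\|_\tau^2\le C\Gamma$.

Equations (3) and (16), together with $|\omega\mathcal R_i(j\omega)|\le C\min(|\omega|,1)$, give $\|z_i-y^{\rm av}e\|_\tau^2\le C(\Gamma+\|h\|^2)$. The first entry of this vector is $\theta_i-y^{\rm av}$. Hence $\|g_i\|_\tau^2\le C(\Gamma+\|h\|^2)$.

Let $\zeta^0$ have Fourier transform $\sum_\beta M_{\alpha\beta}\hat\zeta_\beta$. Integrating (18) yields

$$
\|\zeta^0\|^2\le\sum_\beta p_{\alpha\beta}E_\beta-c\|g_i\|_\tau^2+C\|h\|^2+C\sum_\beta\|\chi[\zeta_\beta]\|^2. \tag{19}
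$$

The convolution kernel of $\chi$ decays faster than any power, and $|w(t)-w(t-r)|\le CW^{-1}\langle r\rangle^5w(t-r)$. Young's convolution inequality therefore gives

$$
\|\chi[\zeta_\beta]\|\le\|\chi[y_\beta]\|_\tau+CW^{-1}E_\beta^{1/2}.
$$

*Step 3: the moving window.* Let $\rho(\omega)=(1,\kappa_i^\pm,0,\dots,0)\mathcal R_i(j\omega)$. By (3), $\rho(0)e=\mu_\alpha$. By (16), $\zeta_\alpha=\zeta^0+\rho[h]$, so

$$
E_\alpha\le\|\zeta^0\|^2+2(\zeta_\alpha,\rho[h]).
$$

We have $|\rho(\omega)-\rho(0)|\le C|\omega|$, and (3) gives $\|\dot\zeta_\alpha\|\le C(\|g_i\|_\tau+\|h\|)$. Replacing $\rho$ by $\rho(0)$ thus costs at most $C(\|g_i\|_\tau+\|h\|)\|h\|$. Finally, writing $z_i=y_\alpha e+O(|g_i|)$,

$$
2(\zeta_\alpha,\rho(0)h)\le\mu_\alpha\int\partial_t(w^2)\,y_\alpha^2\,dt+CW^{-1}E_\alpha^{1/2}\|g_i\|_\tau+C\Sigma.
$$

The integral equals $-\partial_\tau E_\alpha$.

Combine these estimates with (17) and (19). Split the products by the arithmetic–geometric mean inequality, and absorb $CW^{-2}\|g_i\|_\tau^2$ for large $W$. The result is (11). ∎

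### C. Proof of Lemma 4

Fix $t$, and set $A_t=DF(z(t))$ and $\zeta(r)=z(t+r)-z(t)$. For small $\eta$, (13) also holds for $A_t$. Since $\langle t\rangle\le\langle t+r\rangle\langle r\rangle$,

$$
\|\zeta(r)\|_\infty\le\eta\langle t\rangle^{-1/2}\langle r\rangle^{3/2}. \tag{20}
$$

Taylor's theorem gives

$$
\dot\zeta=F(z(t))+A_t\zeta+N+d(t+\cdot),
$$

where $N=O(\|\zeta\|_\infty^2)$. More precisely, $N=\mathcal B(\zeta,\zeta)+O(\|\zeta\|_\infty^3)$ with $\mathcal B=\frac12D^2F(z(t))$.

Let $\psi$ be a fixed smooth function that vanishes for $|\omega|\le\omega_1/16$ and equals a constant $\psi_\infty$ for large $|\omega|$. The difference

$$
\psi(\omega)(j\omega I-A_t)^{-1}-\psi_\infty(1+j\omega)^{-1}I
$$

and each of its derivatives are $O(\langle\omega\rangle^{-2})$. Hence the convolution kernel $\mathcal K$ of $\psi(\omega)(j\omega I-A_t)^{-1}$ satisfies $\|\mathcal K(r)\|_\infty\le C\langle r\rangle^{-6}$.

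Convolve the equation for $\zeta$ with $\mathcal K$. Constants are annihilated, so

$$
\psi[z](t)=\int\mathcal K(-r)\big(N(r)+d(t+r)\big)\,dr. \tag{21}
$$

The term in $d$ is at most $C\varepsilon\langle t\rangle^{-3/2}$. By (20), we obtain the preliminary bound

$$
\|\psi[z](t)\|_\infty\le C(\varepsilon+\eta^2)\langle t\rangle^{-1}\qquad\text{for all }t.
$$

Now choose such a function $\psi_0$ that equals one for $|\omega|\ge\omega_1/8$. Split $\zeta=\zeta^L+\zeta^H$, with $\zeta^H=\psi_0[\zeta]$. The preliminary bound gives

$$
\|\zeta^H(r)\|_\infty\le C(\varepsilon+\eta^2)\langle t\rangle^{-1}\langle r\rangle.
$$

The signal $\zeta^L$ is bounded, satisfies (20) up to a constant factor, and has spectrum in $|\omega|\le\omega_1/8$.

Apply (21) with $\psi=(j\omega)^l\chi$. The spectrum of $\mathcal B(\zeta^L,\zeta^L)$ lies in $|\omega|\le\omega_1/4$, so this term is annihilated. The rest of $N$ is $\mathcal B(\zeta^H,\zeta+\zeta^L)+O(\|\zeta\|_\infty^3)$. It is bounded by $C(\varepsilon+\eta^2)\langle t\rangle^{-3/2}\langle r\rangle^{9/2}$, and integration against $\mathcal K$ proves the lemma. ∎

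### D. Proof of Theorem 5, Second Statement

Let $z^\circ$ be a solution with $\|z^\circ(0)\|_\infty\le\varepsilon\le1$. Put $z=\phi z^\circ$, where $\phi$ is a fixed smooth function equal to zero for $t\le0$ and to one for $t\ge1$. Then $\dot z=F(z)+d$ on $\mathbb R$, with $d$ supported in $[0,1]$. By Grönwall's inequality, $z^\circ$, $z$, $d$ and their first two derivatives are at most $C\varepsilon$ on $[0,1]$.

Define

$$
\eta=\sup_{t\ge0}\max_i\max\Big\{|z_i(t)|,\ \langle t\rangle^{1/2}|\dot z_i(t)|,\ \langle t\rangle^{3/4}\Big(\int_t^{t+\langle t\rangle^{1/2}}|\ddot z_i|^2\Big)^{1/2}\Big\}.
$$

Steps 1–3 show that there are $\eta_0,C_1>0$, depending only on $K$ and $\omega_1$, such that

$$
\eta\le\eta_0\quad\Longrightarrow\quad\eta\le C_1\varepsilon. \tag{22}
$$

Step 4 removes the hypothesis $\eta\le\eta_0$.

*Step 1: the nonlinear terms.* Fix $t_*\ge t_0$, where $t_0$ is a large constant, and take $W=t_*^{1/2}$. For $l=0,1,2$, a superscript $(l)$ denotes application of $W^l\partial_t^l$.

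Write $F_i(z)=(Az)_i+N_i(g_i)$, where $|N_i(g)|\le C|g|^2$, $|DN_i(g)|\le C|g|$ and $|D^2N_i|\le C$. Lemma 3 applies to $z^{(l)}$ with forcing $f^{(l)}=(N_i(g_i)+d_i)^{(l)}$. Apart from the terms in $d$,

$$
|f^{(0)}|\le C|g_i|^2,\qquad |f^{(1)}|\le C|g_i||g_i^{(1)}|,\qquad |f^{(2)}|\le C\big(|g_i||g_i^{(2)}|+|g_i^{(1)}|^2\big).
$$

Let $E_{\alpha,l}$ and $\Sigma_l$ be the corresponding quantities in Lemma 3, and put $D_l=\|g_i^{(l)}\|_\tau^2$. For every $\tau$,

$$
\Sigma_0\le C\eta D_0+C\varepsilon^2\int_0^1w^2dt.
$$

For $\tau\ge t_*/2$ and $l=1,2$, we claim that

$$
\Sigma_l\le C\eta(D_0+\dots+D_l)+C(\varepsilon+\eta)^2W^{-3}. \tag{23}
$$

On $t\le t_*/4$, the differential equation bounds $z^{(l)}$ and $f^{(l)}$ by $CW^2(\varepsilon+\eta)$. The integral of $w^2$ over this range is at most $CW^{-7}$. This accounts for the last term in (23).

On $t\ge t_*/4$ we have $d=0$, and $z,z^{(1)},g_i,g_i^{(1)}$ are all $O(\eta)$. This settles $l=1$ and the term $|f^{(2)}|^2$.

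For the remaining term, divide the half-line into intervals $I$ of length $W$. The definition of $\eta$ and the one-dimensional Sobolev inequality give

$$
\|z_i^{(2)}\|_{L^2(I)}\le C\eta W^{1/2},\qquad
\sup_I\big(|g_i|+|g_i^{(1)}|\big)\le CW^{-1/2}\sum_{l=0}^2\|g_i^{(l)}\|_{L^2(I)}.
$$

By Hölder's inequality,

$$
\int_I|z_i^{(2)}||f^{(2)}|\,dt\le C\eta\sum_{l=0}^2\|g_i^{(l)}\|^2_{L^2(I)}.
$$

The window varies by a bounded factor on each $I$. Summing over the intervals proves (23).

*Step 2: a maximum principle.* For $\tau\in[-t_*,t_*]$, set

$$
\sigma(\tau)=\sigma_0\max\Big(\frac\tau{t_*}-\frac12,\,0\Big),\qquad \Phi_\alpha=E_{\alpha,0}+\sigma E_{\alpha,1}+\sigma^2E_{\alpha,2},
$$

where $\sigma_0\in(0,1]$, and let $\bar\Phi=\max_\alpha\Phi_\alpha$.

By (3), $E_{\alpha,l+1}\le CW^2(D_l+\Sigma_l)$. Since $0\le\sigma'\le\sigma_0W^{-2}$, the terms of $\mu_\alpha\Phi_\alpha'$ that contain $\sigma'$ are at most $C\sigma_0\sum_{l\le1}\sigma^l(D_l+\Sigma_l)$.

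Add the three instances of (11) with weights $1,\sigma,\sigma^2$. Using Step 1, Lemma 4 and $\sigma\le1$, we obtain, for almost every $\tau$,

$$
\mu_\alpha\Phi_\alpha'+(c-C\sigma_0-C\eta)\sum_{l=0}^2\sigma^lD_l\le\sum_\beta p_{\alpha\beta}\Phi_\beta-\Phi_\alpha+\frac C{W^2}\bar\Phi+Cb(\tau),
$$

where

$$
b(\tau)=(\varepsilon+\eta^2)^2\Big(\int w^2\langle t\rangle^{-3}dt+W^{-2}\Big)+(\varepsilon+\eta)^2W^{-3}.
$$

For $l=1,2$ we have used $W^{2l}\int w^2\langle t\rangle^{-3}dt\le CW^{-2}$, which holds when $\tau\ge t_*/2$.

Choose $\sigma_0$ and $\eta_0$ so that $c-C\sigma_0-C\eta_0\ge0$. At an index attaining $\bar\Phi$, we have $\sum_\beta p_{\alpha\beta}\Phi_\beta\le\Phi_\alpha$. As $\mu_\alpha\ge1/K$, the locally Lipschitz function $\bar\Phi$ satisfies

$$
\bar\Phi'\le CW^{-2}\bar\Phi+Cb\qquad\text{almost everywhere}.
$$

The interval has length $2W^2$, and $\bar\Phi(-t_*)\le C\eta^2W^{-7}$ because $z=0$ for $t\le0$. Grönwall's inequality and Fubini's theorem give

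$$
\bar\Phi(t_*)\le C\big((\varepsilon+\eta^2)^2+\eta^2/W\big).
$$

*Step 3: pointwise bounds.* At $\tau=t_*$ we have $\sigma=\sigma_0/2$, so $\bar\Phi$ controls all three energies. The bounds in Step 1 also give

$$
\|f^{(l)}\|_{t_*}^2\le C\eta^4+C(\varepsilon+\eta)^2W^{-3}.
$$

By (12), for every $i$ and $l=0,1,2$,

$$
\frac1W\int_{t_*}^{t_*+2W}|z_i^{(l)}|^2dt\le C\big((\varepsilon+\eta^2)^2+\eta^2/W\big).
$$

By the Sobolev inequality, all three quantities in the definition of $\eta$ are at most $C(\varepsilon+\eta^2+\eta t_0^{-1/4})$ at $t=t_*$. Here $C$ does not depend on $t_0$.

For $t\le t_0$, Grönwall's inequality bounds these quantities by $C(t_0)\varepsilon$. Choose $t_0$ with $Ct_0^{-1/4}\le1/4$, and reduce $\eta_0$ so that $C\eta_0\le1/4$. This proves (22).

*Step 4: continuation.* We first show that every equilibrium with $\|z\|_\infty\le\eta_0$ lies in $\mathbb R\mathbf e$, after reducing $\eta_0$ if necessary. Apply (11) to this constant signal with $f=N_i(g_i)$, and let $W\to\infty$. This gives

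$$
c|g_i|^2\le\sum_\beta p_{\alpha\beta}y_\beta^2-y_\alpha^2.
$$

Summing against the positive left Perron vector of $M(0)$ shows that every $g_i$ vanishes, as claimed.

By the first statement of the theorem, the origin is exponentially stable for the system modulo $\mathbb R\mathbf e$. Let $\mathcal U$ be the open set of initial states that it attracts. On $\mathcal U$, the derivatives $\dot z$ and $\ddot z$ decay exponentially, locally uniformly in the initial state. Hence $z(t)$ converges to a point of $\mathbb R\mathbf e$, and $\eta$ is a finite, continuous function on $\mathcal U$. The exponential rate depends on the grid, but it enters none of our constants.

Choose $\varepsilon_0\le1$ with $C_1\varepsilon_0<\eta_0$, and take an initial state $z_0$ of norm $\varepsilon\le\varepsilon_0$. Consider the set

$$
\{\lambda\in[0,1]:\ \lambda z_0\in\mathcal U,\ \ \eta(\lambda z_0)\le C_1\varepsilon\}.
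$$

It contains zero, and it is relatively open by continuity and (22).

It is also closed. At a limit point, continuous dependence on bounded time intervals gives $\eta\le C_1\varepsilon$. The trajectory is then bounded and $\dot z\to0$, so it accumulates at an equilibrium of norm at most $\eta_0$. That equilibrium lies in $\mathbb R\mathbf e$, and so the initial state lies in $\mathcal U$.

The set is therefore all of $[0,1]$. Taking $\lambda=1$ proves (14) and convergence. ∎

### E. Proof of Proposition 7

Take $\kappa_i^\pm=\pm3$ at every bus, and fix $\alpha=(i,\pm)$.

*Local transfer functions.* For each branch let $\Lambda_\ell(s)=(XI+(R+sL)J)^{-1}$, and put $G(s)=1/(1+\tau_fs)$. The linearised injections are $Hx_i-\sum_kH_{ik}x_k$, where

$$
H_{ik}=V_iV_k\exp(\delta_{ik}J)\Lambda_{ik},\qquad H=V_i^2\sum_{\ell\ni i}\Lambda_\ell+\begin{bmatrix}-Q_i&P_i\\P_i&Q_i\end{bmatrix}.
$$

In particular, $H_{ik}(0)=a_{ik}\exp((\delta_{ik}-\varphi_{ik})J)$ and

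$$
H(0)=\begin{bmatrix}b_i&b_i'+2P_i\\-b_i'&b_i+2Q_i\end{bmatrix},\qquad b_i'=\sum_ka_{ik}\sin(\varphi_{ik}-\delta_{ik}).
$$

By (15), $|b_i'|\le b_i\le\hat b_i$.

For $\omega\ge0$, we have $|\Lambda_\ell(j\omega)|^{-2}=R^2+(X-\omega L)^2$. On a line, the Cauchy–Schwarz inequality and $\tau_fR\ge L$ give

$$
|G\Lambda_\ell|^{-1}\ge|X-\omega L|+\omega\tau_fR\ge X.
$$

On the load, $|\Lambda_\ell|\le1/R_{i0}$. Thus $|GH^{22}|\le(2+1+\frac12)\hat b_i$, and $|nGH^{22}|\le7/60$. By the small-gain theorem,

$$
\nu:=\frac{nG}{1+nGH^{22}}\in\mathbf{RH}_\infty,\qquad |\nu(j\omega)|\le\tfrac{60}{53}\,n|G(j\omega)|.
$$

For $\beta=(k,\pm)$, let $(h_P,h_Q)^T=H_{ik}(\frac12,\pm\frac16)^T$. Solving the two droop equations gives

$$
M_{\alpha\beta}=r_\beta+\frac{m\,d_\beta}{s+m\Omega},\qquad \Omega=G(H^{11}-H^{12}\nu H^{21}),
$$

where, with the sign of $\alpha$,

$$
r_\beta=\pm3\nu h_Q,\qquad d_\beta=G(1\mp3\nu H^{21})(h_P-H^{12}\nu h_Q).
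$$

None of $r_\beta,d_\beta,\Omega$ depends on $m$.

*Positivity.* At $s=0$, the vector $(h_P,h_Q)$ makes an angle of at most $\pi/4+\arctan\frac13=\arctan2$ with the first axis. Hence $h_P(0)>0$ and $|h_Q(0)|\le2h_P(0)$. Since $X\ge R$ on lines, the bound on $G\Lambda_\ell$ also gives $|Gh_Q|\le\sqrt{10}\,h_P(0)$ on the imaginary axis.

Moreover, $0\le\nu(0)\le1/(30b_i)$, $|H^{12}(0)|\le2b_i$ and $|\Omega(0)-b_i|\le b_i/15$. Therefore

$$
p_{\alpha\beta}\ge\Big(\frac9{10}\cdot\frac{13}{15}\cdot\frac{15}{16}-\frac15\Big)\frac{h_P(0)}{b_i}=\frac{17}{32}\frac{h_P(0)}{b_i},\qquad
|r_\beta(j\omega)|\le\frac{6\sqrt{10}}{53}\frac{h_P(0)}{b_i}.
$$

It follows that $|r_\beta(j\omega)|^2\le p_{\alpha\beta}^2/2$.

*The frequency inequality.* Put $\tilde d_\beta=\Omega r_\beta+d_\beta$, so that $\tilde d_\beta(0)=\Omega(0)p_{\alpha\beta}$. Expanding the squares at $s=j\omega$ gives

$$
1-\sum_\beta\frac{|M_{\alpha\beta}|^2}{p_{\alpha\beta}}=\frac{\omega^2\,(q_0+mq_1+m^2q_2)}{|j\omega+m\Omega|^2}, \tag{24}
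$$

where

$$
q_0=1-\sum_\beta\frac{|r_\beta|^2}{p_{\alpha\beta}}\ge\frac12,\qquad
q_1=\frac2\omega\operatorname{Im}\Big(\Omega-\sum_\beta\frac{\overline{r_\beta}\,\tilde d_\beta}{p_{\alpha\beta}}\Big),\qquad
q_2=\frac1{\omega^2}\Big(|\Omega|^2-\sum_\beta\frac{|\tilde d_\beta|^2}{p_{\alpha\beta}}\Big).
$$

The numerators of $q_1$ and $q_2$ are smooth and bounded. The first is odd in $\omega$, and the second is even and vanishes at zero. Hence $q_1$ and $q_2$ are bounded.

Let $\Omega_1=(\Omega-\Omega(0))/s\in\mathbf{RH}_\infty$. Define $\bar m_i$ as the largest $m$ such that, for both signs of $\alpha$,

$$
m\sup_\omega|q_1|+m^2\sup_\omega|q_2|\le\frac14,\qquad m\sup_\omega|\Omega_1(j\omega)|\le\frac12. \tag{25}
$$

For $m\le\bar m_i$, the right side of (24) is at least $\omega^2/\big(4(|\omega|+m\sup_\omega|\Omega|)^2\big)$.

*Local stability.* The factorisation

$$
s+m\Omega=(s+m\Omega(0))\Big(1+\frac{s}{s+m\Omega(0)}\,m\Omega_1\Big)
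$$

shows that $s+m\Omega$ has no zero in the closed right half-plane. Up to a constant, $\det(sI-A_i)$ is the product of the branch characteristic polynomials and $(1+\tau_fs)^2(1+nGH^{22})(s+m\Omega)$. Thus $A_i$ is Hurwitz.

The stable, strictly proper function $\sum_\beta M_{\alpha\beta}$ equals one at the origin. By (24) and the maximum principle, its modulus is at most one on the right half-plane. Its first nonconstant Taylor term must therefore be linear, with a negative coefficient. Hence $\mu_\alpha>0$.

*Uniformity.* For each number of branches, the local data satisfying (15), (25) and the stated parameter bounds form a compact set. On this set, $A_i$ is Hurwitz, $p_{\alpha\beta}$ and $\mu_\alpha$ are positive, and all of them vary continuously. Assumption 1 and (8) therefore hold with a common $K$. Take $\omega_1=1$ and enlarge $K$. The lower bound for (24) gives (9) and, by the Cauchy–Schwarz inequality, Condition C for all $\omega\ge1$. ∎
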